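# The Cost of a Tie in Conformalized Robust Optimization with Model Selection: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized Robust Optimization with Model Selection (CROMS) chooses among prediction sets by the loss of the decisions they induce. Its full conformal and Jackknife+ versions, F-CROMS and J-CROMS, are known to be efficient when one candidate leads by a sufficient risk gap. We ask what they lose when candidates tie. For a finite loss matrix and a fixed number of candidates, we prove that both have worst-case excess decision risk of exact order $n^{-1/4}$, although sample splitting achieves $O(n^{-1/2})$. The upper bound holds under a positivity condition and a separation condition on the scores. The lower bound uses one fixed distribution and two Bayes-optimal candidates, and for F-CROMS we compute its limiting constant. Without separation, both methods can be inconsistent. Finally, we modify F-CROMS so that it keeps finite-sample coverage and attains the root-$n$ rate with no gap, no separation and no splitting.

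*Keywords:* Anti-concentration; Conformal prediction; Contextual robust optimization; Jackknife+; Model selection

## 1 Introduction

A diagnostic system that is unsure of a patient's condition can report a set of plausible labels and take the action that is safest over that set. Given a loss $\phi$ and a set $U$ of labels, contextual robust optimization (CRO) returns
$$z(U)\in\arg\min_{z\in\mathcal Z}\max_{y\in U}\phi(y,z).\tag{1}$$
If $U$ covers the true label with probability $1-\alpha$, then the optimal value in (1) bounds the realized loss with at least that probability. Conformal prediction (Vovk et al., 2005) provides such a set for any pre-trained model.

Bao et al. (2025) proposed choosing the model by its empirical decision loss. Their basic method, E-CROMS, uses the same data for selection and calibration, and so may lose some coverage. F-CROMS corrects this by repeating the selection for each hypothesized test label. J-CROMS repeats it with each observation left out. The efficiency results for these two corrections (their Theorems 3.2 and 3.6) assume that the best candidate leads by a gap of order at least $\sqrt{\log n/n}$, so that all repetitions select the same model.

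Ties are natural in this problem because many sets lead to the same action. Suppose one model reports $\{1,3\}$, another reports $\{2,3\}$, and both sets call for further testing. If the selected model varies with the hypothesized label, the corrected set can be $\{3\}$. The system then acts on label 3, which neither candidate would have done. **How much decision risk do these mixed sets cost when there is no gap?**

### 1.1 Our contributions

We study finite label and decision spaces, the setting of the medical applications in Bao et al. (2025).

1. With $M$ candidates and no gap, F-CROMS and J-CROMS have excess risk $O(M^2n^{-1/4})$ (Theorem 3.1).
2. The exponent is sharp for both methods, even with two Bayes-optimal candidates and a fixed distribution. In that example, E-CROMS and sample splitting have exponentially small excess risk (Theorem 3.2).
3. If the separation condition is removed, both methods can have excess risk bounded away from zero (Theorem 3.3).
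4. A perturbed version of F-CROMS has coverage at least $1-\alpha$ and excess risk $O(\sqrt{\log M/n})$ (Theorem 4.1).

Informally, the exponent arises because the selection criterion is evaluated at an estimated threshold. The total loss moves like a random walk as the threshold passes successive scores. Two tied models read this walk at positions about $\sqrt n$ apart, so their criteria may differ by only $n^{1/4}$. A hypothesized label shifts a position by one step, which reverses the comparison with probability about $n^{-1/4}$.

### 1.2 Connections to existing works

Yang and Kuchibhotla (2025) and Liang et al. (2024) select conformal sets by size, and the latter prove asymptotic optimality of a full conformal correction. Their criterion is monotone in the threshold, whereas decision loss is not. Liang et al. (2023) apply a full conformal correction to selection by validation loss, which involves no threshold. Hegazy et al. (2025) control selection bias by randomizing the selection and adjusting the level. More recently, Zhao et al. (2026) select scores for robust optimization by splitting, and Wu et al. (2026) study the first-order calibration cost of data reuse, including among locally tied candidates. We know of no gap-free decision-risk bound for F-CROMS or J-CROMS.

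For ordinary empirical risk minimization with zero-one loss over a finite class, a tie produces instability of order $n^{-1/2}$ (Kutin and Niyogi, 2002; Rubinstein and Simma, 2010). We show that an estimated threshold changes this exponent. The underlying $n^{1/4}$ fluctuation is the one in the Bahadur–Kiefer remainder for sample quantiles (Bahadur, 1966; Kiefer, 1967). Our Lemma B.1 is an empirical-process analogue of classical bounds on sign changes of random walks (Erdős and Hunt, 1953). The random perturbation in Section 4 and its analysis by memorylessness come from Kalai and Vempala (2005).

Section 2 fixes the setting, Section 3 presents the fourth-root law, and Section 4 gives the modified procedure. Proofs are in the supplementary material.

## 2 CROMS without a Risk Gap

### 2.1 Warm-up: three selection procedures

Let $W_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d. from $P$. The spaces $\mathcal Y$ and $\mathcal Z$ are finite, and $0\le\phi\le B$. Fix one solution of (1) for each $U$, with any convention for $U=\emptyset$. Let $\alpha\in(0,1/2)$, $\beta=1-\alpha$ and $k=\lceil\beta(n+1)\rceil$, and assume $2\le k<n$.

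The candidates are scores $S_\lambda$, $\lambda\in\Lambda=\{1,\dots,M\}$, with $M\ge2$. Ties between models go to the smaller index. For $w=(x,y)$, write
$$\mathcal U_\lambda(x;q)=\{y':S_\lambda(x,y')\le q\},\qquad \ell_\lambda(w;q)=\phi\big(y,z(\mathcal U_\lambda(x;q))\big),\qquad L_n(\lambda;q)=\sum_{i=1}^n\ell_\lambda(W_i;q).$$
Let $\hat q_\lambda$ be the $k$th smallest of $S_\lambda(W_1),\dots,S_\lambda(W_n)$. The procedures of Bao et al. (2025) are as follows.

**E-CROMS** selects $\hat\lambda$ minimizing $L_n(\lambda;\hat q_\lambda)$ and returns $\widehat{\mathcal U}^{\rm E}(x)=\mathcal U_{\hat\lambda}(x;\hat q_{\hat\lambda})$.

**F-CROMS** adds $w=(x,y)$ to the data and lets $\hat q^{w}_\lambda$ be the $k$th smallest of the $n+1$ scores. It selects $\hat\lambda^w$ minimizing $L_n(\lambda;\hat q_\lambda^w)+\ell_\lambda(w;\hat q_\lambda^w)$ and returns
$$\widehat{\mathcal U}^{\rm F}(x)=\{y:S_{\hat\lambda^w}(w)\le\hat q_{\hat\lambda^w}\}.\tag{2}$$
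Here we used that $S_\lambda(w)\le\hat q_\lambda^w$ is equivalent to $S_\lambda(w)\le\hat q_\lambda$.

**J-CROMS** lets $\hat\lambda^{-i}$ be the E-CROMS selection without $W_i$, whose thresholds have rank $\lceil\beta n\rceil$ among $n-1$ scores. Following Barber et al. (2021), it returns
$$\widehat{\mathcal U}^{\rm J}(x)=\{y:\hat p(x,y)>\alpha-\beta/n\},\qquad \hat p(w)=\frac1n\sum_{i=1}^n\mathbb 1\{S_{\hat\lambda^{-i}}(w)\le S_{\hat\lambda^{-i}}(W_i)\}.$$

By *sample splitting* we mean running the E-CROMS selection on half of the data and calibrating on the other half.

Let $F_\lambda$ be the distribution function of $S_\lambda(W)$ and $q^o_\lambda$ its $\beta$-quantile. The oracle risks are $v_\lambda=\mathbb E\,\ell_\lambda(W;q_\lambda^o)$, with minimum $v^*$. The excess risk of a procedure is
$$\mathcal E(\widehat{\mathcal U})=\mathbb E\,\phi\big(Y_{n+1},z(\widehat{\mathcal U}(X_{n+1}))\big)-v^*.$$

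### 2.2 Assumptions and a benchmark

**Assumption 1 (Positivity).** Each $F_\lambda$ is continuous, and $\mathbb P(Y=y\mid X)\ge\rho>0$ for all $y$.

**Assumption 2 (Separation).** For all $\lambda$ and $t>0$, the probability that $\{S_\lambda(X,y):y\in\mathcal Y\}$ contains two distinct values $s$ with $|F_\lambda(s)-\beta|\le t$ is at most $\kappa t^2$.

Assumption 2 holds if each pair of transformed label scores $F_\lambda(S_\lambda(X,y))$ has a bounded joint density near $(\beta,\beta)$. It also holds for the softmax score $1-\hat f^y(x)$ when $F_\lambda(1/2)>\beta$, since at most one label scores below $1/2$.

We do not impose Assumption 3 of Bao et al. (2025), a pointwise Lipschitz condition in $q$. With a finite loss matrix, that condition forces every loss to be constant near $q_\lambda^o$, which excludes the effect studied here.

Throughout, $C$ and $c$ denote positive constants depending only on $\alpha$, $\rho$, the loss matrix and, where Assumption 2 is used, $\kappa$.

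**Proposition 2.1.** *Under Assumption 1, E-CROMS and sample splitting satisfy $|\mathcal E|\le C\sqrt{\log M/n}$.*

## 3 The Fourth-Root Law

### 3.1 Theoretical results of F-CROMS and J-CROMS

The main step is a stability bound for comparing two models. Write $\mathcal A_\lambda=\{w:S_\lambda(w)\le q_\lambda^o\}$.

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold. Given $N$ i.i.d. observations and a rank $k_N$ with $|k_N-\beta N|\le2$, order the models by total loss, each evaluated at its own $k_N$th smallest score. Let $f$ indicate that $\lambda$ precedes $\mu$. Let $f'$ be the same indicator after $W_N$ is replaced by an independent copy $W_N'$. Then*
$$\mathbb P\big\{f\ne f',\ \mathbb 1_{\mathcal A_\mu}(W_N)=\mathbb 1_{\mathcal A_\mu}(W_N')\big\}\le CN^{-1/4}.$$

The proposition does not cover replacements that cross the boundaries of both models' sets. Lemma B.2 shows that no bound on those is needed.

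**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and let $\widehat{\mathcal U}$ be the F-CROMS or J-CROMS set. There is an index $a$, determined by $P$ and the labeled data, such that*
$$\mathbb E v_a-v^*\le C\sqrt{\frac{\log M}{n}},\qquad \mathbb P\{\widehat{\mathcal U}(X_{n+1})\ne\mathcal U_a(X_{n+1};q_a^o)\}\le \frac{CM^2}{n^{1/4}}.$$
*Consequently $|\mathcal E(\widehat{\mathcal U})|\le CM^2n^{-1/4}$, and the coverage is within $CM^2n^{-1/4}$ of $1-\alpha$.*

The constants are uniform over distributions and scores, so the theorem also covers near-ties that change with $n$.

### 3.2 A matching lower bound

Let $\alpha\le1/3$, $\mathcal Y=\{1,2,3\}$ and $X=(T,V)$. Here $V$ is uniform on $[0,1]$ and independent of $(T,Y)$. The variable $T$ equals 1 and 2 with probability $3\alpha/2$ each, and equals 0 otherwise. Table 1 gives the label probabilities and two candidates, in terms of a function $\psi$.

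| Region | Label probabilities | Model | Score of 1 | Score of 2 | Score of 3 |
|---|---|---|---|---|---|
| $T=0$ | $(\frac13,\frac13,\frac13)$ | both | $V-2$ | $V-2$ | $V-2$ |
| $T=1$ | $(\frac14,\frac12,\frac14)$ | both | $V$ | $V-2$ | $\psi(V)$ |
| $T=2$ | $(\frac13,\frac13,\frac13)$ | 1 | $V-1$ | $V+2$ | $V-2$ |
| | | 2 | $V+2$ | $V-1$ | $V-2$ |

*Table 1: Two tied candidates.*

**Theorem 3.2.** *In Table 1 take $\psi(v)=v$. Let the decision be to name a label, at loss 0 if correct and 2 otherwise, or to defer, at loss 1. Then Assumptions 1 and 2 hold, both candidates attain the Bayes risk, and*
$$\mathcal E(\widehat{\mathcal U}^{\rm F})\sim\frac{3\alpha\,\Gamma(1/4)}{16\pi\,(2\alpha n)^{1/4}},\qquad \liminf_{n\to\infty}n^{1/4}\mathcal E(\widehat{\mathcal U}^{\rm J})>0.$$
*E-CROMS and sample splitting have excess risk $O(e^{-cn})$.*

Thus guaranteeing excess risk $\varepsilon$ can take order $\varepsilon^{-4}$ observations with either correction, while order $\varepsilon^{-2}$ always suffices with splitting.

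### 3.3 Inconsistency without separation

A robust decision can change and then change back as the set grows. This happens for the loss matrix in Appendix G.2 of Bao et al. (2025), whose rows are labels and whose columns are decisions:
$$\begin{pmatrix}0&4&10\\2&0&9\\7&6&0\end{pmatrix}.\tag{3}$$
The sets $\{2\}\subset\{1,2\}\subset\{1,2,3\}$ give the decisions $2,1,2$. When the two changes occur at nearly equal thresholds, the random walk is replaced by a sequence of independent coin flips.

**Theorem 3.3.** *In Table 1 take $\psi(v)=v+(v-\frac13)^6$, and use the loss (3). Then Assumption 1 holds, but*
$$\lim_{n\to\infty}\mathcal E(\widehat{\mathcal U}^{\rm F})=\frac{27\alpha}{32},\qquad\liminf_{n\to\infty}\mathcal E(\widehat{\mathcal U}^{\rm J})\ge\frac{9\alpha}{128}.$$

Both examples have zero gap, so neither contradicts a theorem of Bao et al. (2025).

## 4 P-CROMS: Model Selection by a Perturbed Criterion

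### 4.1 The procedure and its guarantee

We make two changes to F-CROMS. Averaging over ranks limits how far a hypothesized label can move the criterion. A random perturbation then makes it unlikely that the two leading models are that close.

Let $h=\lceil\sqrt{n\log M}\rceil$ and $\sigma=\sqrt{n/\log M}$, and assume $h<k$. Draw independent standard exponential variables $\eta_1,\dots,\eta_M$ once. Let $s^w_{\lambda,r}$ be the $r$th smallest score after adding $w$ to the data. *Perturbed CROMS* (P-CROMS) returns the set (2), with $\hat\lambda^w$ now minimizing
$$\frac1h\sum_{r=k-h+1}^{k}\big\{L_n(\lambda;s^w_{\lambda,r})+\ell_\lambda(w;s^w_{\lambda,r})\big\}-\sigma\eta_\lambda.\tag{4}$$

**Theorem 4.1.** *For exchangeable data, P-CROMS has coverage at least $1-\alpha$. For i.i.d. data under Assumption 1, it satisfies $|\mathcal E|\le C\sqrt{\log M/n}$.*

This matches the rate of sample splitting while using all $n$ observations for both selection and calibration.

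### 4.2 Comparisons among CROMS methods

| Method | Distribution-free coverage | Excess risk, Assumptions 1–2 | Excess risk, Assumption 1 only |
|---|---|---|---|
| E-CROMS | $1-\alpha-O(n^{-1/2})$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Splitting | $1-\alpha$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| F-CROMS | $1-\alpha$ | $\Theta(n^{-1/4})$ | need not vanish |
| J-CROMS | $1-2\alpha$ | $\Theta(n^{-1/4})$ | need not vanish |
| P-CROMS | $1-\alpha$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

*Table 2: Worst cases for fixed $M$ and $\alpha\le1/3$. The lower bounds use the losses of Theorems 3.2 and 3.3. The first four coverage entries are from Bao et al. (2025).*

## 5 Discussion and Future Work

Restoring exchangeability in the selection step can cost more decision risk than splitting the sample. The cost comes from the estimated threshold inside the criterion. Two questions remain open.

(1) *Many candidates.* Theorem 3.1 is sharp in $n$. Its factor $M^2$ comes from a union bound, and we do not claim that this factor is optimal.

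(2) *Continuous labels.* Portfolio decisions under box scores are also step functions of the threshold. Our proof uses the fact that the loss takes finitely many values, so it does not cover that case.

---

# Supplementary Material

## A Notations and preliminary bounds

Let $K=|\mathcal Y|$. By Assumption 1, almost surely no label score $S_\lambda(X,y)$ lies in a nondegenerate interval on which $F_\lambda$ is constant. Replacing $S_\lambda$ by $F_\lambda\circ S_\lambda$ therefore leaves every procedure unchanged almost surely. Except in Appendix C, we assume that $S_\lambda(W)$ is uniform on $[0,1]$, so that $q_\lambda^o=\beta$.

For an interval $I$ and set-valued maps $\mathcal U,\mathcal U'$, positivity gives
$$\sum_y\mathbb P\{S_\lambda(X,y)\in I\}\le |I|/\rho,\tag{A.1}$$
$$\mathbb P\{\mathcal U(X)\ne\mathcal U'(X)\}\le\mathbb P\{Y\in\mathcal U(X)\triangle\mathcal U'(X)\}/\rho.\tag{A.2}$$

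Let $P_n$ be the empirical measure. Let $\Delta_n$ be the maximum, over $\lambda,\mu,y$, of the following quantities:

- the Kolmogorov distances between the empirical and true laws of $S_\lambda(W)$ and of $S_\lambda(X,y)$;
- $|L_n(\lambda;\beta)/n-v_\lambda|$;
- $|(P_n-P)(\mathcal A_\lambda\triangle\mathcal A_\mu)|$.

The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with a union bound, give $\mathbb E\Delta_n\le C\sqrt{\log M/n}$.

If $1\le h<k$ and $q$ lies between the $(k-h)$th and $(k+1)$th smallest $\lambda$-scores, then
$$|q-\beta|\le\Delta_n+\frac{h+3}n,\qquad \Big|\frac{L_n(\lambda;q)}n-v_\lambda\Big|\le C\Big(\Delta_n+\frac hn\Big).\tag{A.3}$$
The first bound follows from the definition of $k$. For the second, an observation has different losses at $q$ and $\beta$ only if one of its label scores lies between them. By (A.1), the fraction of such observations is at most $|q-\beta|/\rho+2K\Delta_n$.

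All thresholds in Section 2.1 satisfy (A.3) with $h=1$, and one added or deleted loss is at most $B$. Hence every index $a$ among $\hat\lambda$, $\hat\lambda^w$ and $\hat\lambda^{-i}$ satisfies
$$0\le v_a-v^*\le C(\Delta_n+1/n).\tag{A.4}$$

*Proof of Proposition 2.1.* By (A.2), the risk of model $a$ at threshold $q$ is within $B|q-\beta|/\rho$ of $v_a$. For E-CROMS, combine this with (A.3) and (A.4). For splitting, apply (A.4) to the first half and (A.3) to the second. ∎

## B Proofs of the upper bounds

### B.1 Main lemmas

We use the following case of the Kolmogorov–Rogozin inequality (see Esseen, 1966). Suppose $\xi_1,\dots,\xi_m$ are i.i.d. in a finite set $\mathcal V\subset\mathbb R$, with largest atom $1-\delta$. Then
$$\sup_{u\in\mathbb R}\mathbb P\Big\{\Big|u+\sum_{i=1}^m\xi_i\Big|\le L\Big\}\le\frac{C_{\mathcal V,L}}{\sqrt{1+m\delta}}.\tag{B.1}$$

**Lemma B.1.** *Let $g_1,\dots,g_m$ be i.i.d. right-continuous step functions on an interval, with values in a finite set $\mathcal V$. Suppose each has at most one jump, at a time $\tau_i$ whose law has no atoms. For every deterministic measurable function $u$,*
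$$\mathbb E\,\#\Big\{i:\ g_i\text{ jumps and }\Big|u(\tau_i)+\sum_{l\ne i}g_l(\tau_i)\Big|\le L\Big\}\le C_{\mathcal V,L}\sqrt m.$$

**Lemma B.2.** *Let $\nu$ be a probability measure, and let $A_\lambda$ be sets with $\frac12+c_0\le\nu(A_\lambda)\le1-c_0$, where $c_0>0$. Suppose each point $w$ carries a total order on $\Lambda$, whose first element we call the winner at $w$. Put*
$$\varepsilon=\sum_{\lambda\ne\mu}(\nu\otimes\nu)\big\{\mathbb 1_{A_\mu}(w)=\mathbb 1_{A_\mu}(w'),\ \ w\text{ and }w'\text{ order }\lambda,\mu\text{ differently}\big\}.$$
*There are a set $D$ with $\nu(D)\le\varepsilon/(2c_0^2)$ and indices $a,b$, each the winner at some point, with the following property. Outside $D$, the sets $A_a$ and $A_b$ coincide, the winner on $A_a$ is $a$, and the winner on $A_a^c$ is $b$.*

### B.2 Proof of Proposition 3.1

We may assume that $N$ is large, since $C$ can be increased.

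**Step 1: freezing one threshold.** Let $t$ be the $k_N$th smallest $\mu$-score, and call the observation attaining it the *pivot*. The probability that $S_\mu(W_N')$ lies between $\beta$ and $t$, inclusive, is $\mathbb E|t-\beta|=O(N^{-1/2})$. By exchangeability, the corresponding probability for $W_N$ is at most $(1+\mathbb E|k_N-\mathrm{Bin}(N,\beta)|)/N=O(N^{-1/2})$. It therefore suffices to bound the probability that $f\ne f'$ and both $\mu$-scores lie strictly on the same side of $t$.

This probability can only increase if $W_N'$ is drawn from $P$ conditioned to lie on the same side as $W_N$. We draw it that way from now on, setting $W_N'=W_N$ if $W_N$ is the pivot. Both samples have law $P^N$, and both have $\mu$-threshold $t$.

Given the pivot and the side of $t$ on which each other observation falls, the two groups of observations are independent i.i.d. samples. Each has size at least $cN$. Let $G$ be the group containing $W_N$, and define
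$$d(w;q)=\ell_\lambda(w;q)-\ell_\mu(w;t).$$
Let $\hat s,\hat s'$ be the $\lambda$-thresholds in the two samples. Then $f=\chi\big(\sum_id(W_i;\hat s)\big)$, where $\chi(u)$ is $\mathbb 1\{u\le0\}$ or $\mathbb 1\{u<0\}$ according to the tie rule. The function $d$ takes values in a fixed finite subset of $[-B,B]$.

**Step 2: localizing the other threshold.** Consider the windows
$$I_j=\big(\beta+j/\sqrt N,\ \beta+(j+1)/\sqrt N\big],\qquad |j|\le\log N.$$
By Hoeffding's inequality, $\hat s$ lies in their union with probability $1-O(N^{-1})$. An endpoint can separate $\hat s$ from $\hat s'$ only if exactly $k_N-1$ of the first $N-1$ scores are at most that endpoint. This has probability $O(N^{-1/2})$. Thus both thresholds lie in one window, except with probability $O(N^{-1/2}\log N)$.

Fix $I=I_j$. We bound $\mathbb P\{f\ne f',\ \hat s,\hat s'\in I\}$. Call $(x,y)$ *inactive*, *simple* or *multiple* according as $\{S_\lambda(x,y'):y'\in\mathcal Y\}$ has zero, one or several distinct values in $I$. By convention the pivot is multiple. Simple and multiple points are *active*. For an inactive point, $d(w;\cdot)$ is constant on $I$, and we call the point *low* or *high* according as its $\lambda$-score is below or above $I$.

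Let $R$ count the active points among $W_1,\dots,W_N$, and let $R_2$ count the multiple ones. Assumption 2 gives $\mathbb ER_2\le1+\kappa(|j|+1)^2$. By (A.1) and Chebyshev's inequality, we may restrict, at a cost of $O(N^{-1/2})$, to the event
$$W_N\text{ and }W_N'\text{ are inactive},\qquad R\le1+2\sqrt N/\rho.\tag{B.2}$$

Let $\mathcal G$ record the following: the pivot and the two groups; whether each point, including $W_N'$, is inactive, simple or multiple; the values of the multiple points; and the values of the inactive points outside $G$. Steps 3 and 4 are conditional on $\mathcal G$, on the event (B.2).

The $m\ge cN$ inactive points of $G$, together with $W_N'$, are then i.i.d. Each is low with some probability $\theta$. The simple points are independent of them and of each other, with one common law in each group. Let $k_0$ be $k_N$ minus the number of low points outside $G$. Let $s_1<\dots<s_R$ be the $\lambda$-scores of the active points. If $G$ contains $i$ low points and the threshold lies in $I$, then that threshold is $s_{k_0-i}$.

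**Step 3: the two points are both low or both high.** Condition also on the active points and on which inactive points are low. If $\hat s\in I$, then $\hat s'=\hat s$ and this value is fixed.

Let $m'$ count the other points of $G$ in the same class, low or high, as $W_N$. Let $1-\delta$ be the largest atom of $d$ in that class. For $f\ne f'$, the two values of $d$ must differ, and the sum of all other terms must lie in $[-B,B]$. These events are independent. By (B.1), their joint probability is at most
$$2\delta\cdot C(1+m'\delta)^{-1/2}\le 2C(1+m')^{-1/2}.$$
For the low class, $m'\sim\mathrm{Bin}(m-1,\theta)$ and $\mathbb E(1+m')^{-1}\le1/(m\theta)$. Its contribution is at most $C\theta^2(m\theta)^{-1/2}=O(N^{-1/2})$. The high class is handled in the same way.

**Step 4: one point is low and the other is high.** This case has probability $2\theta(1-\theta)$. Let $J\sim\mathrm{Bin}(m-1,\theta)$ count the other low points of $G$.

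Take i.i.d. pairs $(\xi_i^-,\xi_i^+)$, $i\le m$, independent of $J$ and of the active points. Their two entries are independent, with the laws of $d$ at a low point and at a high point respectively. Set
$$\Pi_i=\sum_{l\le i}\xi_l^-+\sum_{l>i}\xi_l^+.$$
Jointly with $J$, the contributions of the inactive points of $G$ in the two samples are distributed as $\Pi_J$ and $\Pi_{J+1}$. If both thresholds lie in $I$, they are $s_r$ and $s_{r-1}$ respectively, where $r=k_0-J\in\{2,\dots,R\}$.

Suppose first that $k_0<R$ or $k_0>m$. The condition on $r$ then forces $J<R$ or $m-1-J<R$. The identity
$$\theta\,\mathbb P(J=i)=\frac{i+1}m\,\mathbb P\{\mathrm{Bin}(m,\theta)=i+1\}$$
gives $\theta\,\mathbb P(J<R)\le R/m$, and the other case is symmetric. The contribution is therefore $O(N^{-1/2})$.

Now suppose $R\le k_0\le m$. For $r=1,\dots,R$, attach the pair with index $k_0-r+1$ to the active point of rank $r$. This assignment is a permutation determined by the active points. The attached pairs thus remain i.i.d. and independent of those points. For an active point $w$ with pair $(\xi^-,\xi^+)$, define on $I$
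$$g_w(q)=d(w;q)+\xi^-\mathbb 1\{q<S_\lambda(w)\}+\xi^+\mathbb 1\{q\ge S_\lambda(w)\}.$$
Let
$$H(q)=\sum_{w\text{ active}}g_w(q)+\sum_{l\le k_0-R}\xi_l^-+\sum_{l>k_0}\xi_l^++\sum_{w\notin G,\ w\text{ inactive}}d(w;q).$$
At $q=s_r\in I$, the $\xi$-terms add up to $\Pi_{k_0-r}$. Hence the two comparisons are $\chi(H(s_r))$ and $\chi(H(s_{r-1}))$ with $r=k_0-J$. The variable $J$ is independent of $H$ and of the scores $s_r$.

The number of ranks $r$ at which these two values differ is at most the number of jumps of $\chi\circ H$ in $I$. Multiple points account for at most $KR_2$ jumps. For a simple point, $g_w$ can jump only at its unique label score in $I$. By (A.1) these times have no atoms, so almost surely no other term jumps at the same time. Such a jump changes $\chi\circ H$ only if the other terms sum to a value in $[-3B,3B]$.

Apply Lemma B.1 to the simple points of each group, conditioning on all remaining terms of $H$. The expected number of jumps of $\chi\circ H$ is at most $KR_2+C\sqrt R$. The contribution of this case is therefore at most
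$$2\theta(1-\theta)\max_{1\le r\le R}\mathbb P(J=k_0-r)\cdot\big(KR_2+C\sqrt R\big).\tag{B.3}$$

**Step 5: summing over windows.** For every integer $i$,
$$\theta(1-\theta)\,\mathbb P(J=i)\le CN^{-1/2}\,\mathbb P\{|J-i|\le3\sqrt N\}.\tag{B.4}$$
If a mode of $J$ is farther than $\sqrt N$ from $i$, this follows from unimodality. Otherwise the probability on the right is at least $3/4$ by Chebyshev's inequality, while the left side is $O(m^{-1/2})$ by (B.1).

The number of low points of $G$ in the original sample is $\mathrm{Bin}(m,\theta)$, and can be coupled to lie within one of $J$. For $i=k_0-r$, the probability on the right of (B.4) is therefore at most $\mathbb P(E_j\mid\mathcal G)$, where
$$E_j=\Big\{\big|\#\{l:S_\lambda(W_l)\le\beta+j/\sqrt N\}-k_N\big|\le C\sqrt N\Big\}.$$
Here we used (B.2) to account for the active points. Unconditionally, the count in $E_j$ is binomial with mean $\beta N+j\sqrt N$. Chebyshev's inequality gives $\mathbb P(E_j)\le C/(1+j^2)$.

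Take expectations in (B.3), using $\sqrt R\le CN^{1/4}$, and collect the earlier errors. We obtain
$$\mathbb P(f\ne f')\le C\sum_{|j|\le\log N}\Big\{\frac{N^{-1/4}}{1+j^2}+\frac{1+j^2}{\sqrt N}\Big\}\le CN^{-1/4}.\qquad∎$$

### B.3 Proof of Theorem 3.1

Let $c_0=\frac12\min(\alpha,\frac12-\alpha)$.

**F-CROMS.** Given the labeled data, apply Lemma B.2 with $\nu=P$ and $A_\lambda=\mathcal A_\lambda$. At each $w$, order the models by the F-CROMS criterion. Proposition 3.1 with $N=n+1$ gives $\mathbb EP(D)\le CM^2n^{-1/4}$.

Take $w=(x,y)\notin D$ with both $S_a(w)$ and $S_b(w)$ farther than $\Delta_n+4/n$ from $\beta$. If $w\in\mathcal A_a$, then $a$ wins, and (A.3) shows that $y$ is included. Otherwise $b$ wins and $w\notin\mathcal A_b$, so $y$ is excluded. Thus membership in the F-CROMS set agrees with membership in $\mathcal A_a$ outside a set of $P$-measure at most $P(D)+4\Delta_n+16/n$.

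**J-CROMS.** Let $\nu$ be uniform on $\{1,\dots,n\}$, and let $A_\lambda=\{i:W_i\in\mathcal A_\lambda\}$. At $i$, order the models by the criterion that omits $W_i$. The condition on $\nu(A_\lambda)$ fails with probability at most $CM/n$. On that event, take $D=\{1,\dots,n\}$ and $a=b=\hat\lambda^{-1}$. Otherwise apply Lemma B.2.

For $i\ne l$, the samples omitting $W_i$ and $W_l$ differ by exchanging these two points. Proposition 3.1 with $N=n-1$ therefore gives $\mathbb E\nu(D)\le CM^2n^{-1/4}$.

For $i\notin D$, the $i$th indicator in $\hat p(w)$ equals
$$\mathbb 1\{S_a(w)\le S_a(W_i)\le\beta\}+\mathbb 1\{S_b(W_i)\ge S_b(w),\ S_b(W_i)>\beta\}.$$
Consequently,
$$\big|\hat p(w)-\alpha-(\beta-S_a(w))_++(S_b(w)-\beta)_+\big|\le2\nu(D)+3\Delta_n.$$
Put $e=2\nu(D)+3\Delta_n+1/n$. Membership in the J-CROMS set agrees with membership in $\mathcal A_a$ unless $w\in\mathcal A_a\triangle\mathcal A_b$ or one of the two scores is within $e$ of $\beta$. These exceptions have $P$-measure at most $\nu(D)+\Delta_n+4e$.

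In both cases, (A.2) yields the bound on disagreement of the sets, and (A.4) yields the bound on $\mathbb Ev_a-v^*$. The claims on risk and coverage follow because $a$ is independent of the test point. ∎

### B.4 Proofs of main lemmas

*Proof of Lemma B.1.* Fix distinct $v,v'\in\mathcal V$. Let $p$ be the probability that $g_1$ jumps from $v$ to $v'$, and assume $p>0$. Let $\Phi$ be the continuous distribution function of $\tau_1$ given that event.

At time $q$, the variable $g_l(q)$ equals $v$ with probability at least $p(1-\Phi(q))$, and equals $v'$ with probability at least $p\Phi(q)$. Hence (B.1) applies with $\delta\ge p\min\{\Phi(q),1-\Phi(q)\}$. Since $\Phi(\tau_1)$ is uniform and $1+(m-1)\delta\ge m\delta$, jumps of this kind contribute at most
$$C_{\mathcal V,L}\,mp\int_0^1\{mp\min(x,1-x)\}^{-1/2}dx\le 3C_{\mathcal V,L}\sqrt{mp}.$$
Sum over the finitely many pairs $(v,v')$. ∎

*Proof of Lemma B.2.* If $\varepsilon\ge2c_0^2$, take $D$ to be the whole space and let $a=b$ be any winner. Assume now that $\varepsilon<2c_0^2$.

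For each unordered pair $\{\lambda,\mu\}$, consider the four sets $A_\lambda,A_\lambda^c,A_\mu,A_\mu^c$. In each, discard the points that give the minority order of the pair, choosing either order in case of equality. Each set has mass at least $c_0$, so a minority of mass $x$ contributes at least $c_0x$ to $\varepsilon$. The union $D$ of all discarded points satisfies $\nu(D)\le\varepsilon/c_0<2c_0$. This implies the stated bound, since $c_0\le1/4$.

Because $\nu(A_\lambda\cap A_\mu)\ge2c_0$, the majority orders on $A_\lambda$ and $A_\mu$ agree. If one of the complements has this majority order too, the order of the pair is constant outside $D$. Otherwise $A_\lambda\triangle A_\mu\subseteq D$, and outside $D$ the order is determined by membership in $A_\lambda$.

So if two points outside $D$ have different winners $\lambda$ and $\mu$, then $A_\lambda$ and $A_\mu$ coincide outside $D$ and both separate the two points.

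If only one winner occurs outside $D$, let $a=b$ be that winner. Otherwise choose two points with different winners. Name the winners so that the point with winner $a$ lies in $A_a$ and the point with winner $b$ lies outside $A_b$. Any other point of $A_a\setminus D$ is not separated from the first by $A_a$, so its winner is $a$. Likewise the winner on $A_b^c\setminus D$ is $b$. ∎

## C Proofs of the lower bounds

### C.1 Structure shared by the two examples

Call an observation *marked* if $T=1$ and $Y\in\{1,3\}$. Marked observations have probability $3\alpha/4$, and each model has a score above 2 with probability $\alpha/2$. In both examples $\psi$ is strictly increasing and fixes $1/3$, so $q_1^o=q_2^o=1/3$. Assumption 1 holds with $\rho=1/4$. At $T=2$ and any threshold in $(0,1)$, the two models report $\{1,3\}$ and $\{2,3\}$.

List the marked observations in decreasing order of $V$. Let $O_1$ and $O_2$ count the observations with $(T,Y)=(2,2)$ and $(2,1)$ respectively, and put $r_\lambda=n-k+1-O_\lambda$.

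In each example we verify the following, outside a negligible event and for $r\in\{r_1,r_1+1,r_2,r_2+1\}$. The $r$th marked point has the $r$th largest marked score. At that threshold, either model has total loss $Z_r$ plus a term common to both models and all four values of $r$. The sequence $(Z_r)$ is independent of $(r_1,r_2)$.

**F-CROMS at $T=2$.** Label 3 is always included. Hypothesizing label 1 puts the two thresholds at positions $r_1+1$ and $r_2$. Hypothesizing label 2 puts them at $r_1$ and $r_2+1$. The test point has the same loss under both models. Hence the set is $\{3\}$ exactly when
$$Z_{r_2}<Z_{r_1+1}\quad\text{and}\quad Z_{r_1}\le Z_{r_2+1}.\tag{C.1}$$

**J-CROMS at $T=2$.** For this method, use $r_\lambda=n-\lceil\beta n\rceil-O_\lambda$ instead. Omitting an observation moves threshold $\lambda$ from position $r_\lambda$ to $r_\lambda+1$ exactly when its score is at least the score at position $r_\lambda$. Consider the event
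$$Z_{r_1}=Z_{r_2}<Z_{r_1+1}=Z_{r_2+1}.\tag{C.2}$$
In each example, we check that all but $o(n)$ observations have a common loss under both models at all four thresholds. On (C.2), omitting one of these selects model 2 if it has $(T,Y)=(2,2)$, and model 1 otherwise.

At a test point with $T=2$ and $V=v\ge3/4$, the population counterparts of $\hat p$ for labels 1, 2 and 3 are then
$$\frac{3\alpha}4+\frac{(1-v)\alpha}2\le\frac{7\alpha}8,\qquad\frac{(1-v)\alpha}2,\qquad\text{at least }\frac{7\alpha}4.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical values are uniformly within $\alpha/16$ of these, outside an event of probability $O(e^{-cn})$. The J-CROMS set at such a test point is thus $\{3\}$.

### C.2 Proof of Theorem 3.2

For $t<\alpha/4$, the window in Assumption 2 contains only scores in $(0,1)$, and each $x$ has at most one distinct such score. The assumption therefore holds with $\kappa=16/\alpha^2$.

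A singleton leads to naming its label, and a larger set leads to deferral. Every decision has conditional risk at least 1. Either model attains risk 1 at every threshold in $(0,1)$. All thresholds lie in this interval with probability $1-O(e^{-cn})$. This proves Bayes optimality and the claims for E-CROMS and splitting.

List all observations with $T=1$ in decreasing order of $V$. Their marks are fair coin flips, which we extend to an infinite sequence. Let $\gamma_j$ count the unmarked points between the $(j-1)$th and $j$th marked points, and put
$$\zeta_j=1-\gamma_j,\qquad Z_r=\sum_{j\le r}\zeta_j.$$
The $\zeta_j$ are i.i.d. and independent of $(r_1,r_2)$. They satisfy $\mathbb P(\zeta_j=1-i)=2^{-i-1}$ for $i\ge0$, so they have mean 0 and variance 2.

Set the threshold at the $r$th marked point. The marked points preceding it lose 2, the unmarked points preceding it lose 0, and all other observations lose 1. The total is $n-1+Z_r$, as required in Appendix C.1.

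**F-CROMS.** Let $m=|r_1-r_2|\ge2$. Let $\Xi$ be the sum of the $m-1$ steps from position $\min(r_1,r_2)+1$ to position $\max(r_1,r_2)$. Let $\zeta,\zeta'$ be the two adjacent steps. Condition (C.1) becomes
$$-(\zeta+\zeta')\le\Xi<0\ \ \text{if }r_1<r_2,\qquad -(\zeta+\zeta')<\Xi\le0\ \ \text{if }r_1>r_2.$$
Either range contains $(\zeta+\zeta')_+\le2$ integers, and $\mathbb E(\zeta+\zeta')_+=3/4$. By the lattice local limit theorem, the conditional probability of (C.1) is $(\frac34+o(1))(4\pi m)^{-1/2}$ as $m\to\infty$.

The difference $r_1-r_2$ is a sum of $n$ centered i.i.d. variables in $\{0,\pm1\}$, each with variance $\alpha$. Its atoms are $O(n^{-1/2})$. Hence the range $m\le\epsilon\sqrt n$ contributes at most $C\sqrt\epsilon\,n^{-1/4}+Cn^{-1/2}$.

For a standard normal variable $\mathsf N$, we have $\mathbb E|\mathsf N|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi$. Apply the central limit theorem on $m>\epsilon\sqrt n$ and let $\epsilon\downarrow0$. This gives
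$$\mathbb P\{\text{(C.1)}\}\sim\frac{3\,\Gamma(1/4)}{8\pi\,(2\alpha n)^{1/4}}.$$

At $T=0$ the F-CROMS set is $\mathcal Y$, and at $T=1$ it contains label 2. Both cases have conditional risk 1. At $T=2$, the conditional risk is $4/3$ on (C.1) and 1 otherwise. Multiplying the last display by $\mathbb P(T=2)/3=\alpha/2$ proves the formula.

**J-CROMS.** Consider the event
$$\sqrt n\le r_2-r_1\le2\sqrt n,\qquad Z_{r_1}=Z_{r_2},\qquad\zeta_{r_1+1}=\zeta_{r_2+1}=1.$$
The same two limit theorems show that it has probability at least $cn^{-1/4}$, and it implies (C.2). Since $Z_{r_1}=Z_{r_2}$, only $O(\sqrt n)$ observations with $T=1$ lie between the four thresholds. Every other observation has a common loss, as required.

By Appendix C.1, the conditional excess risk on this event is $1/3$ at test points with $T=2$ and $V\ge3/4$. It is nonnegative in all other cases, because $v^*$ is the Bayes risk. ∎

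### C.3 Proof of Theorem 3.3

Under (3), the sets $\{2\}$, $\{1,3\}$, $\{2,3\}$ and $\mathcal Y$ give decision 2. The set $\{1,2\}$ gives decision 1, and $\{3\}$ gives decision 3. At a threshold $q\in(0,1)$, both models therefore choose 2 unless $T=1$ and $V\le q<\psi(V)$. In particular, both oracle rules always choose 2.

With probability tending to one, the four relevant marked points satisfy $|V-\frac13|\le n^{-2/5}$. On the window $|v-\frac13|\le2n^{-2/5}$ we have $\psi(v)-v\le64n^{-12/5}$. The expected number of pairs of observations in this window that are within $64n^{-12/5}$ of each other is $O(n^{-4/5})$. As $\psi$ is increasing, with probability tending to one each of the four intervals $[V_i,\psi(V_i)]$ is disjoint from those of all other observations.

On this event, the four points have the same ranks by score as by $V$. At each of their scores, only the point itself can receive decision 1. It does so exactly when its label is 1, and its loss then drops from 4 to 0. The description in Appendix C.1 therefore holds with $Z_r$ i.i.d. uniform on $\{-4,0\}$. All but four observations have a common loss.

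Since $|r_1-r_2|\to\infty$ in probability, the probability of (C.1) tends to $\frac14\cdot\frac34=\frac3{16}$, and that of (C.2) tends to $\frac1{16}$. At $T=2$, decision 3 has conditional risk $19/3$ and decision 2 has conditional risk $10/3$.

F-CROMS chooses 3 when $T=2$ and (C.1) holds. Apart from an event of vanishing probability, it chooses 2 in all other cases. Its excess risk thus tends to $\frac{3\alpha}2\cdot\frac3{16}\cdot3=\frac{27\alpha}{32}$.

For J-CROMS, the observations whose scores exceed $-1$ under both models have probability $7\alpha/4$. With probability tending to one, the set at $T\in\{0,2\}$ therefore contains label 3, and the decision there is 2 or 3. At $T=1$, decision 2 is the Bayes decision. No case improves on the oracle rule except with vanishing probability. Appendix C.1 then gives the lower limit $\frac1{16}\cdot\frac{3\alpha}8\cdot3=\frac{9\alpha}{128}$. ∎

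## D Proof of Theorem 4.1

**Coverage.** Condition on $\eta_1,\dots,\eta_M$. At $w=W_{n+1}$, criterion (4) is symmetric in the $n+1$ observations, so their scores under the selected model are exchangeable. The test score is at most the $k$th smallest with probability at least $k/(n+1)\ge1-\alpha$.

**Excess risk.** Let $s_{\lambda,r}$ be the $r$th smallest of the $n$ labeled scores. Let $a$ minimize
$$\bar L_\lambda-\sigma\eta_\lambda,\qquad\bar L_\lambda=\frac1h\sum_{r=k-h+1}^kL_n(\lambda;s_{\lambda,r}).\tag{D.1}$$
Write $\omega=C(\Delta_n+h/n)$ for the second bound in (A.3). Then $|\bar L_\lambda/n-v_\lambda|\le\omega$. Since $\mathbb E\max_\lambda\eta_\lambda\le1+\log M$,
$$\mathbb Ev_a-v^*\le2\mathbb E\omega+\sigma(1+\log M)/n\le C\sqrt{\log M/n}.$$

Adding $w$ changes the collection of $h$ thresholds in at most one element: $s_{\lambda,k}$ is replaced by a point of $[s_{\lambda,k-h},s_{\lambda,k}]$. By (A.3), criteria (4) and (D.1) differ by at most $\Omega=B+2n\omega/h$, uniformly in $w$ and $\lambda$. Our choice of $h$ gives $\mathbb E\Omega\le C$. If $a$ leads in (D.1) by more than $2\Omega$, it wins for every $w$, and the output is $\mathcal U_a(\cdot\,;\hat q_a)$.

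Fix $\lambda$, and condition on the labeled data and the other noise variables. Up to a null set, model $\lambda$ wins in (D.1) when $\eta_\lambda>u$ for a certain number $u$. It leads by more than $2\Omega$ when $\eta_\lambda>u+2\Omega/\sigma$. For an exponential variable, the second probability is at least $e^{-2\Omega/\sigma}$ times the first. Averaging and summing over $\lambda$, we find that the lead is at most $2\Omega$ with probability at most
$$2\mathbb E\Omega/\sigma\le C\sqrt{\log M/n}.$$

Finally, $a$ is independent of the test point. By (A.2), the risk of $\mathcal U_a(\cdot\,;\hat q_a)$ is within $B|\hat q_a-\beta|/\rho$ of $v_a$. Combining these bounds with (A.3) completes the proof. ∎
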